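\documentclass{article}
\usepackage{amsthm,amssymb}
\usepackage{mathtools}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Block Stacking, Brick Walls, and\\the Overhang of Unequal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
How far past the edge of a table can a given set of frictionless blocks reach if a layer may hold any number of them? For $n$ identical blocks, the answer is known to be of order $n^{1/3}$. We study blocks of equal height that differ in width and mass. When mass is proportional to width, we determine the maximum overhang of every set of blocks, up to an absolute constant factor, by an explicit formula. For arbitrary masses, we prove an upper bound and give a polynomial-time algorithm that attains it up to a factor of $O((\log\gamma)^{2/3})$. The parameter $\gamma$ is bounded if the densities of the blocks are comparable or if their masses have no large gaps, so in both cases we obtain a constant-factor approximation of the best of all balanced stacks. The main tool is a construction that makes any three or more blocks act like a single block whose width is proportional to the $\ell^3$-norm of their widths.
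\end{abstract}

\section{Introduction.} \label{section:introduction}

Given a pile of planks of various lengths, how far beyond the edge of a table can they be made to reach? For identical blocks, this old question has two answers. If each layer holds a single block, the harmonic stack is optimal, and $n$ blocks reach a distance of order $\log n$ (see~\cite{hall,treeby}). If a layer may hold many blocks, one can do far better. Paterson and Zwick~\cite{pz} built brick walls with an overhang of order $n^{1/3}$, and Paterson, Peres, Thorup, Winkler, and Zwick~\cite{pptwz} proved that $n$ blocks of unit length never reach beyond $6n^{1/3}$. Recent results for small $n$ can be found in~\cite{zha}.

For unequal blocks, research has concentrated on the first setting. Treeby~\cite{treeby} considered blocks of the same height whose mass is proportional to their width. Gmeiner and Schulz~\cite{gs} allowed arbitrary masses. They proved that maximizing the overhang is then NP-hard, gave a $(2+\epsilon)$-approximation algorithm, and showed that the version without counterweights is equivalent to the Airplane Refueling Problem. Harks~\cite{harks} has since proved this version NP-hard as well.

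All of these results on unequal blocks assume one block per layer, a rule that costs a factor of order $n^{1/3}/\log n$ already for identical blocks. They therefore leave open how far a given set of blocks can actually reach. Paterson et al.~\cite[Section~6]{pptwz} ask what happens for different lengths and weights, and they observe that their upper bound carries over when weight is proportional to the cube of the length. We know of no published bounds that match for general widths. \\

In this paper, we drop the rule. The blocks keep a common height but may be arranged in any balanced way. For Treeby's blocks, we determine the order of the maximum overhang for every choice of widths. If the half-widths are $w_1\geq\dots\geq w_n$ and $M_i=w_1+\dots+w_i$, it lies between two absolute constant multiples of
\begin{equation} \label{equation:formula}
\Phi=\sum_{t=1}^{n}\Bigg(\frac1t\sum_{i\geq t\,:\ M_i\leq 2^{1-t}M_n} w_i^3\Bigg)^{1/3}.
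\end{equation}
For identical blocks, this is the $n^{1/3}$ law. For planks of lengths $1,\frac12,\dots,\frac1n$, it shows that the maximum overhang is of order $\log\log\log n$.

The formula is a special case of our results for arbitrary masses. In Section~\ref{section:upper}, we bound the overhang of every balanced stack by the value of a packing problem. In Section~\ref{section:bundles}, we prove that any set $G$ of at least three blocks can do the work of one block that has their total mass and a half-width of order $(\sum_{i\in G}w_i^3)^{1/3}$. This requires no assumption on the widths or masses. Stacking such sets on top of each other leads back to the objective function of Gmeiner and Schulz.

In Section~\ref{section:approximation}, we combine the two results into a polynomial-time algorithm whose stack is within a factor of $O((\log\gamma)^{2/3})$ of the best balanced stack. The parameter $\gamma$ is bounded in each of two situations: if the densities of the blocks differ by a bounded factor, or if, in order of increasing mass, no block after the first is much heavier than all of its predecessors together. In these cases, our upper and lower bounds agree up to a constant. If neither condition holds, they may not. Finally, Section~\ref{section:planks} derives~\eqref{equation:formula}. Our constants are large, and we have not tried to optimize them.

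\section{The Unrestricted Block-Stacking Problem.} \label{section:problem}

Let $B=\{1,\dots,n\}$ be a set of homogeneous rectangular blocks of equal height. Block $i$ has half-width $w_i>0$ and mass $m_i>0$. For $G\subseteq B$, we write $m(G)=\sum_{i\in G}m_i$, and we let $M=m(B)$. In algorithmic statements, the data are rational and encoded in binary.

The table occupies the quadrant $x\leq0$, $y\leq0$. A \textit{stack} is a placement of some of the blocks, without rotation, such that the interiors of the blocks and the table are disjoint. If $x_i$ is the horizontal position of the midpoint of block $i$, we call $[x_i-w_i,x_i+w_i]$ its \textit{span}. The \textit{overhang} of the stack is $\max_i(x_i+w_i)$.

There is no friction, so all forces are vertical. Where a block rests on another block or on the table, the two may push against each other. We describe this by a \textit{pressure}, that is, a finite nonnegative measure on their common segment. Block $i$ is \textit{in equilibrium} if the pressure from below has the same total and the same first moment as the pressure from above together with a point mass $m_i$ at $x_i$. The stack is \textit{balanced} if some choice of pressures puts all blocks in equilibrium. Since each pressure can be replaced by a single force at its center of gravity, this is the model of~\cite{pptwz}. We denote the supremum of the overhangs of balanced stacks by $\OPT(B)$.

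\subsection{Effective Widths and Allocations.}

The \textit{effective half-width} of a set $G\subseteq B$ is
\[ W(G)=\Big(\sum_{i\in G}w_i^3\Big)^{1/3}. \]
It is monotone and subadditive. In particular, $W(G)\leq\sum_{i\in G}w_i$. For disjoint sets $G_1,\dots,G_k$, H\"older's inequality gives
\begin{equation} \label{equation:hoelder}
W(G_1)+\dots+W(G_k)\leq k^{2/3}\,W(G_1\cup\dots\cup G_k).
\end{equation}

We will compare stacks with solutions to the following packing problem.

\begin{definition}[Allocation]
For $s=0,1,2,\dots$, let $C_s=2^{-s}M$ be the \textit{capacity} of \textit{level} $s$. An \textit{allocation} is a sequence of disjoint, possibly empty sets $G_0,G_1,\ldots\subseteq B$ with $m(G_s)\leq C_s$ for all $s$. Its \textit{value} is $\sum_sW(G_s)$. The largest value of an allocation is denoted by $U(B)$.
\end{definition}

Assigning all blocks to level $0$ shows that $U(B)\geq W(B)$. If the masses are proportional to $w_i^3$, as is the case for identical blocks, then $W(G_s)\leq2^{-s/3}W(B)$, and hence
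\begin{equation} \label{equation:cubic}
U(B)\leq 5\,W(B).
\end{equation}
On the other hand, if $w_i=1$ and $m_i=2^i$, each block can have a level to itself. Then $U(B)=n$, although $W(B)=n^{1/3}$.

\section{An Upper Bound.} \label{section:upper}

In this section, we show that every balanced stack gives rise to an allocation whose value is at least a seventh of its overhang.

We use the description of forces from~\cite[Section~4]{pptwz}. Fix a balanced stack in which all pressures are single forces, and number its blocks $1,\dots,N$ by nondecreasing height of their lower faces. For $t=0,\dots,N$, let $\mu_t$ be the measure on the real line that consists of
\begin{itemize}
\item the forces that the table and blocks $1,\dots,t$ exert on blocks $t+1,\dots,N$, and
\item a point mass $m_i$ at $x_i$ for each $i\leq t$.
\end{itemize}
Then $\mu_0$ is supported on $(-\infty,0]$, and $\mu_N$ consists of the masses of the blocks. Because block $t$ is in equilibrium, $\mu_t-\mu_{t-1}$ is supported on its span and has total zero and first moment zero. Define
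\[ F(x)=\max_t\ \mu_t\big([x,\infty)\big). \]
This function is nonincreasing and at most $M$. Moreover, $F(x)$ is at least the mass of the blocks whose midpoints lie in $[x,\infty)$.

The next lemma bounds the distance over which $F$ can avoid being halved. It is a counterpart of~\cite[Theorem~5.11]{pptwz} for unequal widths. As in that paper, the proof compares a linear and a quadratic quantity by the Cauchy--Schwarz inequality.

\begin{lemma} \label{lemma:halving}
Let $0\leq a<b$ satisfy $0<F(a)\leq2F(b)$, and let $G$ be the set of blocks whose spans meet $(a,b)$. Then $b-a\leq5\,W(G)$.
\end{lemma}

\begin{proof}
Let $L=b-a$ and $h=F(b)$. We may assume that no span contains $[a,b]$, since otherwise $L\leq2W(G)$. Writing $y_+=\max\{y,0\}$, define on $[a,b]$
\[ u_t(x)=\int(y-x)_+\,d\mu_t(y),\qquad v_t=\max\{u_0,\dots,u_t\},\qquad f_t=v_t-v_{t-1}\geq 0. \]
The functions $u_t$ are convex and piecewise linear with slopes in $[-2h,0]$, so the same is true of the $v_t$. Also, $v_0=0$. Outside the interior of the span of block $t$, we have $u_t=u_{t-1}$ and therefore $f_t=0$.

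Let $V=v_N(a)$. Since $\mu_t([b,\infty))=h$ for some $t$, we have $v_N(x)\geq h(b-x)$, and in particular $V\geq hL$. The bound on the slopes gives $v_N(x)\geq V-2h(x-a)$. Averaging these two estimates, we obtain
\begin{equation} \label{equation:area}
\int_a^b v_N\geq\frac23\cdot\frac{hL^2}{2}+\frac13\big(VL-hL^2\big)=\frac{VL}{3}.
\end{equation}

Next, as $v_t'$ is nondecreasing, integration by parts yields
\[ \int_a^b v_t'f_t'=v_t'(b-)f_t(b)-v_t'(a+)f_t(a)-\int_{(a,b)}f_t\,dv_t'\leq2hf_t(a). \]
We insert this into the identity $(f_t')^2=(v_{t-1}')^2-(v_t')^2+2v_t'f_t'$ and sum over $t$ to get
\begin{equation} \label{equation:energy}
\sum_t\int_a^b(f_t')^2\leq4hV.
\end{equation}

For $t\notin G$, the function $f_t$ is zero. For $t\in G$, it is supported on an interval of length at most $2w_t$ and vanishes at one end of that interval. Integrating by parts and applying the Cauchy--Schwarz inequality, we find
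\[ \int_a^b f_t\leq\Big(\frac{(2w_t)^3}{3}\Big)^{1/2}\Big(\int_a^b(f_t')^2\Big)^{1/2}. \]
Since $v_N=\sum_tf_t$, a second application of the Cauchy--Schwarz inequality, together with~\eqref{equation:area} and~\eqref{equation:energy}, gives
\[ \Big(\frac{VL}{3}\Big)^2\leq\frac83\,W(G)^3\cdot4hV. \]
As $V\geq hL$, it follows that $L^3\leq96\,W(G)^3$.
\end{proof}

\begin{theorem} \label{theorem:upper}
For arbitrary widths and masses, $\OPT(B)\leq7\,U(B)$.
\end{theorem}

\begin{proof}
For $s\geq0$, consider the possibly empty interval
\[ Z_s=\{x: C_{s+1}<F(x)\leq C_s\}, \]
and let $G_s$ be the set of blocks with midpoint in $Z_s$. Since $F(x_i)\geq m_i>0$, every block of the stack belongs to some $G_s$. If $x$ is the leftmost midpoint of a block in $G_s$, then $m(G_s)\leq F(x)\leq C_s$. Hence, the sets $G_s$ form an allocation.

The blocks of $G_s$ stick out of $Z_s$ by at most $W(G_s)$ on either side. Let $E$ be the union, over all $s$, of the parts of their spans that lie outside $Z_s$. The total length of $E$ is at most $2\sum_sW(G_s)$.

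A block with midpoint outside $Z_s$ can cover only an initial or a final segment of $Z_s$. Therefore, $Y_s=(Z_s\cap[0,\infty))\setminus E$ is an interval, and it meets only spans of blocks in $G_s$. By Lemma~\ref{lemma:halving}, its length is at most $5W(G_s)$.

Finally, let $x$ lie between $0$ and the overhang. If $F(x)>0$, then $x$ belongs to $E$ or to some $Y_s$. If $F(x)=0$, then $x$ lies in no $Z_s$ and is to the right of all midpoints. It is thus covered by a block that attains the overhang, so $x\in E$. Consequently, the overhang is at most $7\sum_sW(G_s)$.
\end{proof}

\begin{remark}
The proof does not use that the blocks have the same height. By~\eqref{equation:cubic}, it gives the bound $18n^{1/3}$ for identical blocks of unit length, which is the theorem of~\cite{pptwz} with a larger constant.
\end{remark}

\section{Turning Many Blocks into One.} \label{section:bundles}

We now turn to constructions. Our model is the parabolic stack of Paterson and Zwick~\cite{pz}, in which forces spread from layer to layer much as heat does. Their analysis relies on a regular pattern of joints, which unequal blocks do not provide. We instead use the following principle: two staggered rows that are pressed together over a whole interval can redistribute a small part of that pressure, wherever their joints happen to be.

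\subsection{Courses.}

A \textit{course} with \textit{parameter} $g>0$ consists of $q\geq2$ blocks whose full widths satisfy $5g\geq\ell_1\geq\dots\geq\ell_q\geq4g$. They are positioned by points $z_0,\dots,z_{q+1}$ with
\[ z_1=z_0+2g,\qquad z_{i+1}=z_{i-1}+\ell_i\quad\text{for } i=1,\dots,q. \]
Block $i$ spans $[z_{i-1},z_{i+1}]$. It lies in the upper of two rows if $i$ is odd and in the lower one if $i$ is even (see Figure~\ref{figure:course}). Both rows cover the \textit{core} $K=[z_1,z_q]$. For $1\leq i<q$, blocks $i$ and $i+1$ touch along the open interval $(z_i,z_{i+1})$, which we call a \textit{contact}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.6cm,y=0.55cm]
\foreach \a/\b/\k in {0/5/1,5/9.6/3,9.6/13.8/5}
  {\draw[fill=black!10] (\a,1) rectangle (\b,2); \node at ({(\a+\b)/2},1.5) {$\k$};}
\foreach \a/\b/\k in {2/6.8/2,6.8/11.2/4,11.2/15.2/6}
  {\draw[fill=black!10] (\a,0) rectangle (\b,1); \node at ({(\a+\b)/2},0.5) {$\k$};}
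\foreach \a/\k in {0/0,5/2,9.6/4,13.8/6} {\node[above] at (\a,2) {$z_{\k}$};}
\foreach \a/\k in {2/1,6.8/3,11.2/5,15.2/7} {\node[below] at (\a,0) {$z_{\k}$};}
\draw[<->] (2,-1.3) -- node[below] {$K$} (13.8,-1.3);
\end{tikzpicture}
\caption{A course of six blocks and its core.}
\label{figure:course}
\end{figure}

Sorting the blocks by width keeps the joints of the two rows apart. Indeed,
\[ z_{2j+1}-z_{2j}=2g-\sum_{t=1}^{j}(\ell_{2t-1}-\ell_{2t})\in[g,2g], \]
and consequently $z_{2j}-z_{2j-1}\in[2g,4g]$. Thus, each contact has length between $g$ and $4g$, and
\begin{equation} \label{equation:course}
z_{q+1}-z_0\leq|K|+6g,\qquad \sum_{i=1}^q \frac{\ell_i}{2}\leq|K|+3g.
\end{equation}
If $q$ is even, both end blocks stick out of the core by at most $2g$, so all midpoints lie in $K$.

Let $\mu$ and $\nu$ be pressures on $K$. We say that the course \textit{transmits} $\mu$ to $\nu$ if forces between its two rows can put all of its blocks in equilibrium when $\mu$ acts from above and $\nu$ from below. A point force at a joint may be assigned to either of the adjacent blocks.

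\begin{lemma} \label{lemma:course}
Let $\omega$ consist of the masses of the blocks of a course, placed at their midpoints, and let $e$ be their total mass times $z_{q+1}-z_0$. Let $\mu$ and $\nu$ be pressures on the core such that $\mu+\omega$ and $\nu$ have the same total and first moment, and set
\[ \varphi(z)=\int(z-x)_+\,d\nu(x)-\int(z-x)_+\,d\mu(x). \]
Suppose that every contact $J$ satisfies
\begin{equation} \label{equation:contact}
\int_J|x-a|\,d\nu\geq\varphi(a)+e\qquad\text{and}\qquad\int_J|x-b|\,d\mu\geq-\varphi(b)+e,
\end{equation}
where $a$ and $b$ are the endpoints of $J$ with even and odd index, respectively. Then the course transmits $\mu$ to $\nu$.
\end{lemma}

\begin{proof}
Consider $J=(z_i,z_{i+1})$, and first let $i$ be odd, so that $J=(b,a)$ and block $i$ rests on block $i+1$. Blocks $1,\dots,i$ receive the part of $\mu$ to the left of $a$ and the part of $\nu$ to the left of $b$, possibly including point forces at these two points. Let the signed measure $\kappa$ be the net downward load on these blocks from $\mu$, $\nu$, and their own masses. The masses have a moment of absolute value at most $e$ about $a$ or $b$. Hence,
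\begin{align*}
\int(a-x)\,d\kappa&\geq-\varphi(a)+\int_J(a-x)\,d\nu-e\geq0,\\
\int(x-b)\,d\kappa&\geq\varphi(b)+\int_J(x-b)\,d\mu-e\geq0.
\end{align*}
Divide the two left-hand sides by $a-b$, and let block $i+1$ push up on block $i$ with these forces at $b$ and at $a$, respectively. The two forces have the same total and first moment as $\kappa$. Thus, the net force and the net moment on blocks $1,\dots,i$ together are zero.

If $i$ is even, the same argument applies to the net upward load, with the roles of $\mu$ and $\nu$ and those of $a$ and $b$ exchanged. For $i=q$, the net force and moment are zero by assumption. Subtracting the equations for consecutive values of $i$ shows that each block is in equilibrium.
\end{proof}

Lemma~\ref{lemma:course} also holds for weightless blocks, in which case $e=0$. We first use it in this form to spread out a load. A uniform pressure on an interval of length zero is understood to be a point force.

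\begin{lemma} \label{lemma:spreading}
Let $0\leq r\leq \hat r$ and $\hat r^2\leq r^2+g^2$. A weightless course with parameter $g$ whose core contains $[-\hat r,\hat r]$ transmits a uniform pressure $\mu$ on $[-r,r]$ to the uniform pressure $\nu$ on $[-\hat r,\hat r]$ with the same total.
\end{lemma}

\begin{proof}
We may assume $\hat r>0$. Let $\rho$ be the density of $\nu$. The function $\varphi$ is even, vanishes outside $(-\hat r,\hat r)$, and is nondecreasing on $(-\infty,0]$. In particular, $\varphi\geq0$, which gives the second inequality in~\eqref{equation:contact}. The first is clear if $|a|\geq \hat r$. Otherwise, let $\delta=\hat r-|a|$. Then
\[ \varphi(a)=\varphi(-|a|)\leq\frac{\rho\delta^2}{2}\qquad\text{and}\qquad\varphi(a)\leq\varphi(0)=\frac{\rho\,\hat r(\hat r-r)}{2}\leq\frac{\rho g^2}{2}. \]
Since $J\cap[-\hat r,\hat r]$ contains an interval of length $\min\{\delta,g\}$ that ends at $a$, we have $\int_J|x-a|\,d\nu\geq\rho\min\{\delta,g\}^2/2\geq\varphi(a)$.
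\end{proof}

\subsection{Walls.}

We next join courses into a wall that carries two distant loads and stands on a single point. It is designed from the top down. Its upper part spreads the heavier load over a wide interval, and its lower part narrows this interval until one block can cover it (see Figure~\ref{figure:bundle}).

\begin{lemma} \label{lemma:wall}
Consider two point loads of total mass $P$ at the same height and at distance $R$ from each other. Let $T$ be a set of blocks, and let $\sigma>0$ be such that
\[ W(T)\geq40R,\qquad \sigma R^3\leq\frac{P}{10^6},\qquad w_i\leq\frac R4\ \text{ and }\ m_i\leq\sigma w_i^3\ \text{ for all } i\in T. \]
Then some of the blocks of $T$ form a wall that carries both loads on its top row and is balanced by a single upward force on its lowest block. The wall has mass at most $46000\,\sigma R^3$, and the midpoints of its blocks are within horizontal distance $3R$ of each load.
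\end{lemma}

\begin{proof}
We proceed in three steps, in which we
\begin{itemize}
\item[a)] provide a supply of courses,
\item[b)] spread the heavier load, and
\item[c)] narrow the wall.
\end{itemize}

\textit{a)} Set aside a widest block of $T$, the \textit{foot}, and let $w$ be its half-width. Divide the other blocks into classes, one for each parameter $g=\frac{2w}{5}(\frac45)^j$ with $j\geq0$, consisting of the blocks of full width in $(4g,5g]$. Every parameter satisfies $g\leq R/10$. Call $w_i^3$ the \textit{cost} of block $i$.

If the half-widths of the unused blocks sum to less than $4R$ in every class, then these blocks have total cost less than $4Rw^2\sum_j(16/25)^j<R^3$. The cost of $T$ is at least $64000R^3$, and we will never spend more than $46000R^3$. Hence, there is always a class whose unused half-widths sum to at least $4R$. By~\eqref{equation:course}, all of these blocks, or all but one, form a course with even $q$ and a core of length at least $4R-5.5g\geq3R$.

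Whenever we need a course, we take an initial segment of such a course. Its core will have length at most $3R+4g$. By~\eqref{equation:course}, it then has $z_{q+1}-z_0\leq4R$, and its cost is at most $(5g/2)^2\cdot4R=25g^2R$.

\textit{b)} Choose coordinates such that the heavier load is at $0$ and the other one at $\pm R$. Form courses with an even number of blocks and core lengths in $[2R,3R]$. This is possible because two more blocks extend a core by at most $5g$. Stop as soon as the squares of their parameters sum to at least $9R^2/4$. This sum is then at most $3R^2$, so the cost is at most $75R^3$.

Center all cores at $0$, and place the courses beneath one another in order of nondecreasing core length. Let the $t$th course from the top have parameter $g_t$ and core $[-R_t,R_t]$. Define
\[ r_0=0,\qquad r_t=\min\Big\{R_t,\ \sqrt{r_{t-1}^2+g_t^2}\Big\}. \]
As $R_t\leq3R/2$, there is a first index $\tau$ with $r_\tau=R_\tau$. Discard the courses below course $\tau$.

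If the blocks were weightless and the lighter load absent, Lemma~\ref{lemma:spreading} would turn the heavier load into a uniform pressure on $[-R_\tau,R_\tau]$. To this system of forces, add forces that pass the lighter load and the weight of each block straight down. This is possible because each of them acts within the core of its course, and hence within the cores of all lower courses.

Let $\mu$ be the resulting pressure beneath the bottom row, and let $Q$ be its total. We have $P\leq Q\leq P+75\sigma R^3\leq3P/2$, and the uniform part has total at least $P/2$. Thus, the following condition holds.
\begin{quote}
$(\ast)$ The pressure $\mu$ has total $Q\geq P$ and is supported on an interval $I\subseteq[-3R/2,3R/2]$ of length $L$ that is covered by the bottom row. On $I$, it is at least the uniform pressure of density $Q/(3L)$.
\end{quote}

\textit{c)} Suppose that $(\ast)$ holds and $L>2w$. We add a course, with some parameter $g$, after which $(\ast)$ holds for an interval that is shorter by
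\[ d=\frac{g^2}{600R}. \]

Take the fewest blocks that give a core of length at least $L$. As $L>5g$, we have $q\geq3$. Place $z_1$ at the left end of $I$. If the last contact meets $I$ in a length of less than $g/2$, move the course to the left by $g/2$. In both cases, the core contains $I$, and every contact meets $I$ in a length of at least $g/2$. With $\omega$ and $e$ as in Lemma~\ref{lemma:course},
\[ e\leq25\sigma g^2R\cdot4R=60000\,\sigma R^3d\leq\frac{Qd}{6}. \]

Let $\bar x$ and $\bar y$ be the centers of gravity of $\mu$ and $\mu+\omega$. Then $|\bar y-\bar x|\leq e/Q\leq d/6$. Since a third of $\mu$ is uniform on $I$, the point $\bar x$ is at distance at least $L/6$ from both ends of $I$. Therefore, the contraction
\[ \psi(x)=\bar y+\Big(1-\frac dL\Big)(x-\bar x) \]
maps $I$ onto a subinterval $I'$ of length $L-d$. In particular, it moves no point of $I$ by more than $d$. Let $\nu$ be the image of $\mu$ under $\psi$, scaled up to have the same total as $\mu+\omega$. Its center of gravity is $\bar y$, and it satisfies $(\ast)$ on $I'$.

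It remains to check~\eqref{equation:contact}. On the core, moving $\mu$ contributes at most $Qd$ to $|\varphi|$, and scaling it contributes at most $e$. The right-hand sides in~\eqref{equation:contact} are thus at most $Qd+2e<2Qd$. Every contact meets $I'$ in an interval of length at least $g/2-d\geq g/4$, on which both $\mu$ and $\nu$ have density at least $Q/(9R)$. The left-hand sides are thus at least
\[ \frac{Q}{9R}\cdot\frac{(g/4)^2}{2}=\frac{Qg^2}{288R}>2Qd. \]
By Lemma~\ref{lemma:course}, the course transmits $\mu$ to $\nu$.

This course costs at most $25g^2R=15000R^2d$. Since $L$ starts at no more than $3R$ and stays positive, all such courses together cost at most $45000R^3$. With step b) and the foot, we therefore stay within $46000R^3$, as promised, and the supply never fails. As $T$ is finite, we eventually reach $L\leq2w$. Now place the foot underneath so that it covers $I$. All downward forces on the foot act within its span, so one upward force balances them.

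The mass of the wall is at most $\sigma$ times its cost. Every span meets $[-3R/2,3R/2]$, so every midpoint is within $3R/2+R/4+R<3R$ of each load.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.75cm,y=0.3cm]
\foreach \y/\h in {0/0.45,1/1.0,2/1.5,3/1.9,4/2.25,5/2.55,6/2.8,7/3.0,8/3.0,9/2.9,10/2.8}
  {\draw[fill=black!10] (-\h,\y) rectangle (\h,{\y+1});}
\foreach \y/\h in {11/0.45,12/0.3,13/0.4}
  {\draw[fill=black!35] (-\h,\y) rectangle (\h,{\y+1});}
\foreach \y/\h in {11/0.25,12/0.4,13/0.3}
  {\draw[fill=black!35] ({2.4-\h},\y) rectangle ({2.4+\h},{\y+1});}
\draw (2.4,14) -- (0.9,17.5) -- (5.6,17.5) -- cycle;
\node at (2.7,16.2) {$S$};
\draw[thick] (-4.5,0) -- (0.2,0) -- (0.2,-1.5);
\node[left] at (-3.2,12.5) {towers};
\node[left] at (-3.2,9.5) {spreading};
\node[left] at (-3.2,4.5) {narrowing};
\end{tikzpicture}
\caption{Schematic view of a wall, with each course drawn as one bar. The left tower serves as a counterweight, and the right tower carries the stack $S$.}
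\label{figure:bundle}
\end{figure}

\subsection{Bundles.}

Call a balanced stack \textit{poised} if the pressures can be chosen such that the table pushes only at its edge. A poised stack can just as well stand on any point of the upper face of a block. We regard the empty stack as poised, with overhang zero.

Inserting a single block $i$ beneath a poised stack of mass $m_S$ allows its overhang to grow by $w_im_i/(m_S+m_i)$ (cf.~\cite{gs}). Up to a constant, the same rule holds for a whole set of blocks.

\begin{theorem} \label{theorem:bundle}
Let $S$ be a poised stack of mass $m_S\geq0$, and let $G$ be a set of at least three further blocks of equal height and arbitrary widths and masses. Then $S$ and some of the blocks of $G$ form a poised stack whose overhang exceeds that of $S$ by at least
\[ \frac{1}{2000}\cdot\frac{W(G)\,m(G)}{m_S+m(G)}. \]
\end{theorem}

\begin{proof}
Write $W=W(G)$ and $m=m(G)$, let $w$ be the largest half-width in $G$, and choose a rational number $R$ with $W/200\leq R\leq W/190$.

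Any two or more blocks can be split into two towers as follows. In order of nonincreasing mass, assign them alternately to the left and the right tower. If their number is odd, assign the last one to the right tower instead. Then the left tower has at least a third of the mass, and the right tower is at least as tall. We center the blocks of each tower on a vertical axis and let $S$ stand on top of the right tower, on its axis. If the axes are at least $2w$ apart, no blocks overlap, and the two towers act as point loads.

First, suppose that $w>R/4$. Take a widest block, split all others into two towers, and put their axes at the two ends of that block. With respect to the right axis, the blocks of $G$ have a leftward moment of at least $2wm/3\geq Wm/1200$. The overall center of gravity lies within the span of the bottom block, so a single force there balances the structure.

Now suppose that $w\leq R/4$, and let $\sigma=2m/W^3$. The blocks with $m_i>\sigma w_i^3$ contribute at most $m/\sigma=W^3/2$ to $\sum_{i\in G}w_i^3$. Among the others, we can therefore choose an inclusion-minimal set $T$ with $W(T)\geq W/2$. Then $W(T)^3\leq W^3/8+w^3\leq W^3/4$, and so $m(T)\leq m/2$. The set $G\setminus T$ contains at least two blocks and has mass at least $m/2$. Split it into two towers with axes at distance $R$. Together with $S$, they have mass $P\geq m/2$. Moreover,
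\[ W(T)\geq95R\qquad\text{and}\qquad\sigma R^3\leq\frac{2m}{190^3}\leq\frac{m}{3\cdot10^6}\leq\frac{P}{10^6}. \]
By Lemma~\ref{lemma:wall}, a wall of mass at most $m/50$ carries both towers and is balanced by a single force. With respect to the right axis, the leftward moment of the structure is at least
\[ R\cdot\frac m6-3R\cdot\frac{m}{50}\geq\frac{Rm}{10}\geq\frac{Wm}{2000}. \]

In both cases, the supporting force acts below the overall center of gravity. As the total mass is at most $m_S+m$, this point lies to the left of the right axis by at least the claimed distance. Placing it at the edge of the table completes the proof.
\end{proof}

\begin{corollary} \label{corollary:bundles}
For blocks of equal height and arbitrary widths and masses, one can construct in polynomial time
\begin{itemize}
\item[a)] a balanced stack with overhang at least $W(B)/2000$, and
\item[b)] given disjoint nonempty sets $D_1,\dots,D_k\subseteq B$, a balanced stack with overhang at least
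\[ \frac{1}{10000}\sum_{j=1}^{k}\frac{W(D_j)\,m(D_j)}{m(D_1)+\dots+m(D_j)}. \]
\end{itemize}
\end{corollary}

\begin{proof}
\textit{a)} If $n\geq3$, apply Theorem~\ref{theorem:bundle} to the empty stack and $G=B$. Otherwise, the widest block alone reaches at least $W(B)/2$.

\textit{b)} If $k\leq2$, the sum is at most $2W(B)$, and a) suffices. Otherwise, divide the sequence into runs of three to five consecutive sets, and merge each run. The term of a merged set is at least the term of each of its parts, since neither the effective half-width nor the ratio of masses decreases. Merging thus loses a factor of at most five. Now apply Theorem~\ref{theorem:bundle} to the merged sets in order. Unused blocks only make $m_S$ smaller.

The positions of the blocks are obtained by polynomially many rational operations, as the numbers $r_t$ in Lemma~\ref{lemma:wall} are needed only through their squares. Their encoding lengths are also polynomial. Indeed, throughout step c) of that lemma, $\bar x$ divides $I$ in a fixed ratio. This ratio, the length $L$, and the data of a course determine the positions of its blocks relative to $\bar x$. With the masses, these determine $\bar y-\bar x$, and $\bar x$ is the sum of its initial value and at most $n$ such shifts. Finally, a wall depends on $S$ only through $m_S$.
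\end{proof}

The sum in b) is the objective function of Block Stacking without counterbalancing, and hence of the Airplane Refueling Problem~\cite{gs}, with sets of blocks in place of single blocks.

Part a) has a consequence of its own. Given widths guarantee an overhang of order $W(B)$, whatever the masses. By~\eqref{equation:cubic} and Theorem~\ref{theorem:upper}, no more is possible when $m_i=w_i^3$. The cubic law considered in~\cite{pptwz} is therefore, up to a constant factor, the least favorable assignment of masses.

\section{An Approximation Algorithm.} \label{section:approximation}

Our algorithm first finds a good allocation and then converts it into a stack. For the first task, we use a variant of the greedy method for submodular functions~\cite{fnw}.

\begin{lemma} \label{lemma:greedy}
An allocation of value at least $U(B)/12$ can be found in polynomial time.
\end{lemma}

\begin{proof}
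Only the polynomially many levels with $C_s\geq\min_im_i$ matter. Start with empty sets $S_s$, and consider the blocks one at a time. When block $i$ is considered, let $\Delta_s(i)=W(S_s\cup\{i\})-W(S_s)$. Say that level $s$ \textit{accepts} $i$ if
\[ m_i\leq C_s\qquad\text{and}\qquad\Delta_s(i)\geq\frac{m_i}{C_s}\,W(S_s). \]
Add $i$ to an accepting level with the largest $\Delta_s(i)$, if there is one. Each comparison involves at most four cube roots of rational numbers and can be decided in polynomial time.

From now on, let $S_s$ denote the final sets, and let $(O_s)$ be an optimal allocation. As the cube root is concave, the gain from adding a block decreases as the set grows. Hence,
\[ W(O_s)\leq W(S_s)+\sum_{i\in O_s}\Delta_s(i). \]
The blocks of $O_s$ that level $s$ did not accept contribute at most $W(S_s)$ to the last sum, because $m(O_s)\leq C_s$. Every other block $i\in O_s$ increased the total value by at least $\Delta_s(i)$. Summing over $s$ gives $U(B)\leq3\sum_sW(S_s)$.

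It remains to restore the capacities. If $m(S_s)>C_s$, let $T$ be the shortest final segment of $S_s$, in order of insertion, with $m(T)>C_s$. By the acceptance rule,
\[ W(S_s)-W(S_s\setminus T)\geq\frac{m(T)}{C_s}\,W(S_s\setminus T)\geq W(S_s\setminus T). \]
Subadditivity now yields $W(T)\geq W(S_s)/2$. The first block of $T$ fits into level $s$, and so does the rest of $T$. The better of these two sets has effective half-width at least $W(S_s)/4$.
\end{proof}

We cannot simply apply Corollary~\ref{corollary:bundles} to the sets of an allocation, because a set may be much lighter than its capacity and unable to counterbalance those above it. We therefore reserve some blocks as ballast. List the blocks in order of nondecreasing mass, and let $H_s$ be the longest initial segment of this list with mass at most $C_s$.

\begin{lemma} \label{lemma:ballast}
Let $\Gamma\geq2$, and suppose that $m(H_s)\geq C_s/\Gamma$ for $s=0,\dots,s_0$. Given an allocation of value $V$ that uses only these levels, one can construct in polynomial time a balanced stack with overhang at least $V/(84000\,k^{2/3})$, where $k=\lceil\log_2(2\Gamma)\rceil$.
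\end{lemma}

\begin{proof}
Let $(G_s)$ be the allocation, and let $E_j=G_{jk}\cup\dots\cup G_{(j+1)k-1}$ for $j\geq0$. By~\eqref{equation:hoelder}, $\sum_jW(E_j)\geq V/k^{2/3}$. For each $j$ with $jk\leq s_0$, let $A_j=H_{jk}\setminus H_{(j+1)k}$. These sets are disjoint, and
\[ m(A_j)\geq\frac{C_{jk}}{\Gamma}-C_{(j+1)k}\geq C_{(j+1)k}. \]

Let $A$ be the union of the $A_j$ either over even $j$ or over odd $j$. Since the two unions are disjoint and $W$ is subadditive, one of the two choices satisfies
\[ \sum_jW(E_j\setminus A)\geq\frac{V}{2k^{2/3}}. \]
The algorithm tries both. For each $j$ of the chosen parity with $jk\leq s_0$, define
\[ D_j=A_j\cup\big((E_j\cup E_{j+1})\setminus A\big). \]
These sets are disjoint and nonempty. List them in order of decreasing $j$. The sets that precede $D_j$ consist of blocks from $H_{(j+2)k}$ and from levels $s\geq(j+2)k$. As $k\geq2$, their total mass is at most
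\[ 3C_{(j+2)k}\leq C_{(j+1)k}\leq m(D_j). \]
Corollary~\ref{corollary:bundles} therefore provides stacks with overhangs of at least $\sum_jW(D_j)/20000$ and $W(B)/2000$. Let $h$ be the larger of their overhangs. Each set $E_j\setminus A$ with $j\geq1$ is empty or contained in $D_j$ or $D_{j-1}$. Consequently,
\[ \frac{V}{2k^{2/3}}\leq W(B)+2\sum_jW(D_j)\leq42000\,h. \qedhere \]
\end{proof}

We can now define the parameter from the introduction. Let $N_j$ be the total mass of the $j$ lightest blocks, and set
\[ \gamma_{\mathrm{mass}}=\max_{1\leq j<n}\frac{N_{j+1}}{N_j},\qquad\gamma_{\mathrm{dens}}=2\max_{i,j\in B}\frac{m_i/w_i}{m_j/w_j},\qquad\gamma=\min\{\gamma_{\mathrm{mass}},\gamma_{\mathrm{dens}}\}, \]
with $\gamma_{\mathrm{mass}}=2$ if $n=1$. We always have $\gamma\geq2$. Note that $\gamma_{\mathrm{mass}}$ does not depend on the widths, and that it can be small even if the masses range over many orders of magnitude. For instance, it equals $3$ for the masses $1,2,4,\dots,2^{n-1}$.

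\begin{theorem} \label{theorem:main}
There is an absolute constant $c>0$ such that every set $B$ of blocks of equal height satisfies
\[ \frac{c\,U(B)}{(\log_2\gamma)^{2/3}}\leq\OPT(B)\leq7\,U(B). \]
A balanced stack whose overhang is at least the left-hand side can be constructed in polynomial time.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{theorem:upper}. For the lower bound, compute an allocation of value $V\geq U(B)/12$ by Lemma~\ref{lemma:greedy}.

Suppose first that $\gamma=\gamma_{\mathrm{mass}}$. Let $s_0$ be the last level with $C_{s_0}\geq N_1$, so that all later levels are empty. We have $H_0=B$. For $1\leq s\leq s_0$, the set $H_s$ consists of the $j$ lightest blocks for some $1\leq j<n$ with $N_{j+1}>C_s$, and hence $m(H_s)=N_j\geq C_s/\gamma$. The claim follows from Lemma~\ref{lemma:ballast} with $\Gamma=\gamma$ and $k\leq3\log_2\gamma$.

Now suppose that $\gamma=\gamma_{\mathrm{dens}}$. Scale the masses such that $w_i\leq m_i\leq\gamma w_i/2$ for all $i$, and let $w=\max_iw_i$. We divide the levels into three groups.
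\begin{itemize}
\item If $C_s\geq\gamma w$, then $m(H_s)\geq C_s-\max_im_i\geq C_s/2$. Lemma~\ref{lemma:ballast} with $\Gamma=2$ gives a stack whose overhang is at least a constant fraction of the value of these levels.
\item At most $2\log_2\gamma$ levels satisfy $w<C_s<\gamma w$. By~\eqref{equation:hoelder}, their value is at most $(2\log_2\gamma)^{2/3}\,W(B)$.
\item The levels with $C_s\leq w$ hold a total mass of at most $2w$. Since $w_i\leq m_i$, their value is at most $2w\leq2W(B)$.
\end{itemize}
One of the groups has value at least $V/3$. Thus, either the stack for the first group or the stack of Corollary~\ref{corollary:bundles}\,a) has the required overhang.
\end{proof}

In particular, Theorem~\ref{theorem:main} gives a constant-factor approximation algorithm on every class of instances with bounded $\gamma$. If the ratios of the masses are bounded by a polynomial in $n$, the factor is $O((\log n)^{2/3})$. The dependence on $\gamma$ disappears altogether if some narrow ballast may be added, in the spirit of the loaded stacks of~\cite{pz}.

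\begin{corollary} \label{corollary:loaded}
Let $B$ be a set of blocks of equal height and arbitrary widths and masses. Suppose that we may add blocks of our choice whose masses sum to at most $M$ and whose half-widths sum to at most $\max_iw_i$. Then the best possible overhang lies between two absolute constant multiples of $U(B)$.
\end{corollary}

\begin{proof}
Let $B'$ be any such enlarged set, and consider an allocation for $B'$. The new blocks contribute at most $W(B)$ to its value, and so do the old blocks on level $0$. As $m(B')\leq2M$, the old blocks on levels $1,2,\dots$ form an allocation for $B$. Hence, $U(B)\leq U(B')\leq3U(B)$, and Theorem~\ref{theorem:upper} gives the upper bound.

For the lower bound, add sufficiently narrow blocks of masses $M/2,M/4,\dots$, until one of them is no heavier than the lightest block of $B$. In sorted order, consecutive masses of $B'$ differ by a factor of at most two. Thus, $\gamma\leq3$ for $B'$, and Theorem~\ref{theorem:main} applies.
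\end{proof}

\section{Blocks of the Same Material.} \label{section:planks}

We return to Treeby's blocks, for which we may assume $m_i=w_i$. Here $\gamma=2$, so $\OPT(B)$ has the order of $U(B)$, and it only remains to evaluate the latter. Number the blocks such that $w_1\geq\dots\geq w_n$, and let $M_i=w_1+\dots+w_i$. For $t\geq1$, define
\[ X_t=\{i\geq t: M_i\leq2^{1-t}M\}\qquad\text{and}\qquad\lambda_t=\frac{W(X_t)}{t^{1/3}}. \]
Then~\eqref{equation:formula} reads $\Phi=\sum_t\lambda_t$. The sets $X_t$ are intervals of indices with $B=X_1\supseteq X_2\supseteq\cdots$, so the $\lambda_t$ are nonincreasing. The way we split a set into groups below is in the spirit of Montgomery-Smith's estimates for sums of $\ell^2$-norms over a partition~\cite{ms}.

\begin{lemma} \label{lemma:phi_lower}
If $m_i=w_i$ for all $i$, then $\Phi\leq9\,U(B)$.
\end{lemma}

\begin{proof}
In this proof, $t$ ranges over the powers of two with $X_t\neq\emptyset$, the largest of which we call $t^\ast$. Let $Y_t=X_t\setminus X_{2t}$. By the monotonicity of the $\lambda_t$ and the subadditivity of $W$,
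\begin{equation} \label{equation:dyadic}
\Phi\leq\sum_tt\lambda_t=\sum_tt^{2/3}\,W(X_t)\leq\frac{1}{1-2^{-2/3}}\sum_tt^{2/3}\,W(Y_t).
\end{equation}

Assign $Y_1$ to level $0$. For $t\geq2$, deal the blocks of $Y_t$ cyclically, in order of nonincreasing width, to the levels $t/2,\dots,t-1$. This is an allocation because $m(Y_t)\leq C_{t-1}$. The sums of cubes on these $t/2$ levels differ by at most $w_t^3$, so each level has value at least $(t/2)^{-1/3}W(Y_t)-w_t$. Hence,
\[ \sum_t(t/2)^{2/3}\,W(Y_t)\leq U(B)+\sum_{t\geq2}\frac t2\,w_t\leq U(B)+M_{t^\ast}. \]
Since $X_{t^\ast}\neq\emptyset$, we have $M_{t^\ast}\leq C_{t^\ast-1}$. Blocks $1,\dots,t^\ast$ can thus be assigned to separate levels, which shows that $M_{t^\ast}\leq U(B)$. By~\eqref{equation:dyadic}, $\Phi\leq2^{5/3}(1-2^{-2/3})^{-1}\,U(B)\leq9\,U(B)$.
\end{proof}

\begin{lemma} \label{lemma:phi_upper}
If $m_i=w_i$ for all $i$, then $U(B)\leq11\,\Phi$.
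\end{lemma}

\begin{proof}
As $U(B)\leq M$, we may assume that $M\geq4\Phi$. Let $\tau\geq1$ be the largest integer with $C_{\tau-1}\geq4\Phi$. Note that every block has mass at most $W(B)=\lambda_1\leq\Phi$.

We first show by induction that $2t\leq n$ and $M_{2t}\leq2(\lambda_1+\dots+\lambda_t)$ for $t=0,\dots,\tau$. If this holds for $t-1$, then $M_{2t-2}\leq2\Phi$. Since $M\geq4\Phi$, there are at least two more blocks, and $M_{2t-1}\leq3\Phi\leq C_{t-1}$. Hence, $X_t$ contains $t,\dots,2t-1$, and so $\lambda_t\geq w_{2t-1}\geq w_{2t}$. This completes the induction. In particular, $M_\tau\leq2\Phi$.

Next, let $1\leq t\leq\tau$. We claim that
\begin{equation} \label{equation:knapsack}
W(G)^3\leq5t\lambda_t^3\qquad\text{for all } G\subseteq\{t,\dots,n\}\text{ with } m(G)\leq C_{t-1}.
\end{equation}
This is clear if $G\subseteq X_t$. Otherwise, $X_t=\{t,\dots,p\}$ with $p<n$, and
\[ m(X_t)=M_{p+1}-w_{p+1}-M_{t-1}\geq C_{t-1}-3\Phi\geq\frac{C_{t-1}}{4}. \]
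Therefore, $W(G\setminus X_t)^3\leq w_{p}^2\,m(G)\leq4w_{p}^2\,m(X_t)\leq4W(X_t)^3$, which implies~\eqref{equation:knapsack}.

Now consider any allocation $(G_s)$. Level $0$ contributes at most $\lambda_1\leq\Phi$ to its value. The levels $s>\tau$ contribute at most their total capacity, $C_\tau<4\Phi$. Removing blocks $1,\dots,\tau$ from the other levels loses at most $M_\tau\leq2\Phi$. Let $a_s=W(G_s\setminus\{1,\dots,\tau\})$ for $1\leq s\leq\tau$, and let $a_s=0$ for $s>\tau$. The levels $s\geq t$ have total capacity $C_{t-1}$, so~\eqref{equation:hoelder} and~\eqref{equation:knapsack} give
\[ \frac1t\sum_{s=t}^{2t-1}a_s\leq5^{1/3}\lambda_t\leq2\lambda_t\qquad\text{for } t=1,\dots,\tau. \]
In the sum of these inequalities, each $a_s$ with $s\leq\tau$ appears at least $s/2$ times, each time with a coefficient of at least $1/s$. Hence, $\sum_sa_s\leq4\Phi$, and the value of the allocation is at most $11\Phi$.
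\end{proof}

Combining both lemmas with Theorem~\ref{theorem:main}, we arrive at the formula announced in the introduction.

\begin{theorem} \label{theorem:planks}
There is an absolute constant $c>0$ such that every set $B$ of blocks of equal height whose mass is proportional to their width satisfies
\[ c\,\Phi\leq\OPT(B)\leq77\,\Phi, \]
where $\Phi$ is given by~\eqref{equation:formula}. A balanced stack with overhang at least $c\,\Phi$ can be constructed in polynomial time.
\end{theorem}

As an example, let $w_i=m_i=i^{-\beta}$ for a fixed $\beta\in[0,1]$. As $n$ grows, the maximum overhang is of order
\[
\begin{cases}
n^{1/3-\beta}&\text{if } 0\leq\beta<1/3,\\
\log n&\text{if } \beta=1/3,\\
(\log n)^{1-\beta}&\text{if } 1/3<\beta<1,\\
\log\log\log n&\text{if } \beta=1.
\end{cases}
\]
Indeed, for $\beta<1$, the largest element of a nonempty set $X_t$ has order $2^{-t/(1-\beta)}n$. Thus, $X_t$ is nonempty only for $t=O(\log n)$, and it extends beyond $\sqrt n$ for all $t$ up to a small multiple of $\log n$. If $\beta<1/3$, the $\lambda_t$ decay geometrically from $\lambda_1$, which has order $n^{1/3-\beta}$. If $\beta=1/3$, then $\lambda_t=O(((\log n)/t)^{1/3})$, and if $\beta>1/3$, then $\lambda_t=O(t^{-\beta})$. Both bounds are tight in the range just mentioned. For $\beta=1$, we have $M=\Theta(\log n)$. Then $X_t$ is nonempty only for $t=O(\log\log n)$, and $\lambda_t$ has order $1/t$ for all $t$ up to a small multiple of $\log\log n$.

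By contrast, with one block per layer, the structure of optimal stacks~\cite{gs,treeby} limits the overhang of Treeby's blocks to $2w_1+\sum_iw_i/i$. In our example, this is bounded for every $\beta>0$.

\section{Conclusion.} \label{section:conclusion}

We have extended the $n^{1/3}$ law for maximum overhang to blocks of equal height and different widths. For blocks of one material, the order of the maximum overhang is given by an explicit formula. More generally, it is given by the value $U(B)$ of a packing problem whenever the densities are comparable or the masses have no large gaps, and a stack of that order can then be found efficiently.

Several questions remain. For arbitrary masses and no added ballast, our bounds are a factor of order $(\log\gamma)^{2/3}$ apart, and we have not determined where the truth lies. Blocks of different heights obey the same upper bound, but our walls cannot be built from them. Finally, it would be interesting to know whether the unrestricted problem admits a polynomial-time approximation scheme, at least for blocks of one material.

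\end{document}
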